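\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\OC}{\mathcal{O}}
\newcommand{\COP}{\mathrm{COP}}
\newcommand{\pol}{^{\circ}}
\newcommand{\xb}{\bar{x}}
\newcommand{\mh}{\widehat{\mu}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ex}{ex}

\title{Sharp accuracy requirements for cone approximations\\ in an augmented Lagrangian method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the augmented Lagrangian method of Fukuda, G\'omez, Haeser, and Mito for nonlinear conic programming, which replaces the cone by a new approximation at each iteration. Its feasible limit points were known to be KKT points under Robinson's condition. We prove the same under the weaker error bound condition, when the approximation error is suitably coupled to the penalty parameter $\rho_k$. For constraints with a Lipschitz derivative, it suffices that outer approximations have error $o(\rho_k^{-1/3})$ and inner approximations have error $o(\rho_k^{-2/3})$, although the multipliers may then diverge. Neither $o$ can be replaced by $O$, and we find the corresponding threshold for every modulus of continuity of the derivative. We also determine the worst-case growth of the multipliers. For the copositive cone with Y{\i}ld{\i}r{\i}m's approximation of level $r_k$, the sharp requirement is $\rho_k=o(r_k^6)$.
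\end{abstract}

\noindent\textbf{AMS classification:} 90C30; 90C46; 49M37

\section{Introduction}

This paper concerns the \emph{nonlinear conic programming} problem
\begin{equation}\label{ncp}
\underset{x\in\R^n}{\text{Minimize}}\ \ f(x),\qquad \text{subject to}\ \ g(x)\in\K. \tag{NCP}
\end{equation}
Here $\K$ is a nonempty closed convex cone in a Euclidean space $\E$, and $f\colon\R^n\to\R$ and $g\colon\R^n\to\E$ are of class $C^1$. We write $\Omega\doteq g^{-1}(\K)$.

Augmented Lagrangian methods project onto $\K$ at every function evaluation, which is intractable for cones such as the copositive one. Fukuda, G\'omez, Haeser, and Mito~\cite{FGHM} proposed to project, during the $k$-th outer iteration, onto a simpler cone $\K^k$, where $\K^k\to\K$. Their main theorem \cite[Theorem 2.5]{FGHM} says that feasible limit points satisfy R-AGP, a version of the \emph{approximate gradient projection} (AGP) condition \cite{MS,AGHMR} written with $\K^k$ in place of $\K$. From it they deduce the Karush--Kuhn--Tucker (KKT) conditions under Robinson's constraint qualification, and they name the reliance on this assumption as a limitation.

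More is known when the cone is used exactly. Andreani et al.~\cite{AGHMR} obtain AGP for $\K$ itself. In nonlinear programming with locally Lipschitz derivatives, Andreani, Haeser, Prado, and Secchin~\cite{AHPS} show that the \emph{error bound condition} is the weakest constraint qualification that keeps the computed multipliers bounded. Kanzow and Kr\"uger~\cite{KK} extend the boundedness result to composite objectives, under a Polyak--{\L}ojasiewicz inequality. Unlike Robinson's condition, the error bound condition tolerates redundant and implicit equality constraints. However, it is not stable under perturbations, so these results do not transfer to moving cones. A condition of Robinson type also appears in the recent penalty methods with adaptive discretization of Bigi and Tomassini~\cite{BT}. We know of no earlier result that covers moving cones under the error bound condition.

We determine how accurate the cones must be for such a result to hold. Let $\alpha_k$ measure how far $\K^k$ sticks out of $\K$, and let $\beta_k$ measure how far $\K$ sticks out of $\K^k$. Let $\rho_k$ be the penalty parameter and $\omega$ a modulus of continuity of $Dg$. The relevant quantity is $e_k\doteq\alpha_k+\rho_k\beta_k^2$. Our main result, Theorem~\ref{thm:main}, shows that if
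\[
e_k\to0\quad\text{and}\quad \rho_k\,e_k\,\omega(e_k)^2\to0,
\]
then every feasible limit point with an error bound is a KKT point, and the multipliers are $O(\sqrt{1+\rho_ke_k})$. The table lists some special cases.

\begin{center}
\begin{tabular}{|l|l|l|}\hline
constraint function & requirement on the cones & conclusion\\ \hline
$g$ of class $C^1$ & $\alpha_k+\beta_k=O(\rho_k^{-1})$ & KKT, bounded multipliers\\
$Dg$ locally Lipschitz & $\alpha_k=o(\rho_k^{-1/3})$, \ $\beta_k=o(\rho_k^{-2/3})$ & KKT\\
$g$ affine & $\alpha_k\to0$, \ $\beta_k=o(\rho_k^{-1/2})$ & KKT\\ \hline
\end{tabular}
\end{center}

The theorem is stated in a form that contains the KKT result of~\cite{FGHM}. For $\K^k=\K$ it extends the boundedness result of~\cite{AHPS} to all cones and all $C^1$ constraints. The arguments of \cite{FGHM,AHPS,KK} reach the KKT conditions through bounded multipliers. This is impossible in the last two rows, where the multipliers can diverge, so we construct other multipliers at nearby feasible points. We complement the theorem as follows:
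\begin{enumerate}
\item The requirement in the first row gives AGP for the true cone $\K$ with no constraint qualification. It can be enforced for any approximation with known error bounds by postponing increases of $\rho_k$ (Theorem~\ref{thm:agp} and Corollary~\ref{cor:wait}).
\item For every nonzero modulus $\omega$, the condition $\rho_ke_k\omega(e_k)^2\to0$ cannot be weakened to a bound by a small constant, either for outer or for inner approximations (Theorem~\ref{thm:sharp}). The threshold is also attained by the copositive approximations of~\cite{Yil} used in~\cite{FGHM} (Theorem~\ref{thm:copsharp}).
\item The multiplier estimate is attained, and it can fail at any point without an error bound (Propositions~\ref{prop:growth} and~\ref{prop:necessary}).
\end{enumerate}

\subsection{Notations}

\begin{itemize}
\item A \emph{cone} is always nonempty, closed, and convex. Its polar is $C\pol$, the projection onto it is $\Pi_C$, and $N_C(y)\doteq C\pol\cap\{y\}^\perp$ for $y\in C$.
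\item We freely use Moreau's orthogonal decomposition $y=\Pi_C(y)+\Pi_{C\pol}(y)$.
\item Vectors carry the Euclidean norm, symmetric matrices the Frobenius norm, and derivatives the operator norm. $B[x,t]$ is a closed ball and $Dg(x)^*$ is the adjoint of $Dg(x)$.
\item A point $\xb\in\Omega$ is a \emph{KKT point}, with \emph{Lagrange multiplier} $\lambda$, if $\lambda\in N_\K(g(\xb))$ and $\nabla f(\xb)+Dg(\xb)^*\lambda=0$.
\item A \emph{modulus} is a continuous, concave, nondecreasing $\omega\colon\R_+\to\R_+$ with $\omega(0)=0$. It is subadditive, and $\omega(\ell t)\le\ell\omega(t)$ for $\ell\ge1$.
\item $Dg$ \emph{has modulus $\omega$ near $\xb$} if $\|Dg(x)-Dg(z)\|\le\omega(\|x-z\|)$ on a ball around $\xb$. By uniform continuity, such an $\omega$ always exists.
\end{itemize}

\section{General framework}

We use the notion of convergence of cones from~\cite{FGHM}, together with a measure of the error.

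\begin{definition}
A sequence of cones $\{C^k\}_{k\in\N}$ is a \emph{continuous approximation} of $\K$ if $\limsup_k C^k\subseteq\K\subseteq\liminf_kC^k$. The \emph{excess} of a cone $A$ over a cone $C$ is
\[
\ex(A,C)\doteq\max\{\dist(y,C): y\in A,\ \|y\|\le1\}.
\]
\end{definition}

The following facts are classical; compare~\cite{WW} for item 2.

\begin{lemma}\label{lem:ex}
Let $A$, $C$, and $C^k$ be cones. Then:
\begin{enumerate}
\item $\dist(y,C)\le\dist(y,A)+\ex(A,C)\|y\|$ for all $y\in\E$.
\item If $\mu\in C\pol$, then $\langle\mu,y\rangle\le\ex(A,C)\|\mu\|\|y\|$ for all $y\in A$, and $\dist(\mu,A\pol)\le\ex(A,C)\|\mu\|$.
\item $\{C^k\}$ is a continuous approximation of $\K$ if and only if $\ex(C^k,\K)+\ex(\K,C^k)\to0$.
\item In that case, if $\lambda^k\in N_{C^k}(y^k)$ and $(y^k,\lambda^k)\to(y,\lambda)$ along a subsequence, then $y\in\K$ and $\lambda\in N_\K(y)$.
\end{enumerate}
\end{lemma}

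\begin{proof}
Item 1 follows from the triangle inequality through $\Pi_A(y)$, whose norm is at most $\|y\|$. For item 2, use $\langle\mu,y\rangle\le\langle\mu,y-\Pi_C(y)\rangle$. Then take $y=\Pi_A(\mu)$, for which $\langle\mu,y\rangle=\|y\|^2$ and $\|y\|=\dist(\mu,A\pol)$.

For a continuous approximation, $\Pi_{C^k}(y)\to\Pi_\K(y)$ for each $y$ \cite[Lemma 2.2]{FGHM}. Hence the $1$-Lipschitz functions $\dist(\cdot,C^k)$ converge to $\dist(\cdot,\K)$ uniformly on the unit ball, and both excesses vanish. The converse follows from item 1. Finally, item 2 gives $\dist(\lambda^k,\K\pol)\to0$, which yields item 4.
\end{proof}

A single definition will cover both Robinson's condition and the error bound condition.

\begin{definition}\label{def:ref}
Let $\xb\in\Omega$. A continuous approximation $\{C^k\}$ of $\K$ is a \emph{reference sequence} at $\xb$ if there are $\kappa>0$ and a neighborhood $U$ of $\xb$ such that, for all large $k$,
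\begin{equation}\label{eq:eb}
\dist(x,g^{-1}(C^k))\le\kappa\dist(g(x),C^k)\qquad\text{for all }x\in U.
\end{equation}
The \emph{error bound condition} (or metric subregularity) holds at $\xb$ if the constant sequence $C^k=\K$ is a reference sequence.
\end{definition}

Reference sequences are only a tool of the analysis, and the algorithm does not use them. The next lemma is a variant of Robinson's stability theorem~\cite{Rob}. Its proof uses Ekeland's device~\cite{Eke} of perturbing by a small multiple of a norm, as do two later proofs.

\begin{lemma}\label{lem:rob}
Suppose that Robinson's condition $0\in\operatorname{int}(\operatorname{Im}Dg(\xb)+\K-g(\xb))$ holds at $\xb\in\Omega$. Then every continuous approximation $\{C^k\}$ of $\K$ is a reference sequence at $\xb$.
\end{lemma}

\begin{proof}
Let $\varphi_k\doteq\dist(g(\cdot),C^k)$. Where $\varphi_k(x)>0$, we have $\nabla\varphi_k(x)=Dg(x)^*\xi$ for a unit vector $\xi\in N_{C^k}(\Pi_{C^k}(g(x)))$. By Robinson's condition, no unit vector of $N_\K(g(\xb))$ lies in the kernel of $Dg(\xb)^*$. Lemma~\ref{lem:ex}(4) and compactness then give $c,\delta>0$ such that, for large $k$, $\|\nabla\varphi_k\|>c$ at all points of $B[\xb,2\delta]$ where $\varphi_k>0$.

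Since $\varphi_k(x)\le\varphi_k(\xb)+\|g(x)-g(\xb)\|$ and $\varphi_k(\xb)\to0$, there is a neighborhood $U\subseteq B[\xb,\delta]$ of $\xb$ on which $\varphi_k\le c\delta$ for all large $k$. For $x\in U$, let $z$ minimize $\varphi_k+c\|\cdot-x\|$ over $\R^n$. Then $\|z-x\|\le\varphi_k(x)/c\le\delta$. If $\varphi_k(z)>0$, optimality would give $\|\nabla\varphi_k(z)\|\le c$, a contradiction. So $g(z)\in C^k$, and \eqref{eq:eb} holds with $\kappa=1/c$.
\end{proof}

We also need the standard multiplier rule under an error bound; see \cite{Cla,IO}.

\begin{lemma}\label{lem:mult}
Let $C$ be a cone, $u,w\in\R^n$, and $\eta>0$. Let $z$ be a local minimizer of $\psi(x)\doteq-\langle u,x-w\rangle+\eta\|x-w\|$ on $g^{-1}(C)$, and assume that $\dist(x,g^{-1}(C))\le\kappa\dist(g(x),C)$ near $z$. Then some $\lambda\in N_C(g(z))$ satisfies
\[
\|\lambda\|\le\kappa(\|u\|+\eta)\quad\text{and}\quad\|Dg(z)^*\lambda-u\|\le\eta.
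\]
\end{lemma}

\begin{proof}
The function $\psi$ is Lipschitz with constant $\Lambda\doteq\|u\|+\eta$. Comparing any $x$ near $z$ with a nearest point of $g^{-1}(C)$ shows that $z$ is an unconstrained local minimizer of $\psi+\kappa\Lambda\dist(g(\cdot),C)$. Apply Fermat's rule and the sum and chain rules for convex functions composed with $C^1$ maps. The subdifferential of $\dist(\cdot,C)$ at $g(z)$ is $N_C(g(z))\cap B[0,1]$, which gives the result.
\end{proof}

\subsection{The augmented Lagrangian method with approximate cones}

Let $\{\K^k\}$ be a continuous approximation of $\K$. Up to an additive constant, the $k$-th subproblem of~\cite{FGHM} has the objective
\[
L_k(x)\doteq f(x)+\frac{\rho_k}{2}\dist\Big(g(x)+\frac{\mh^k}{\rho_k},\K^k\Big)^2 .
\]

\medskip\noindent
\textbf{Algorithm 1} (\cite{FGHM}). Take positive numbers $\varepsilon_k\to0$, parameters $\tau>1$, $\sigma\in(0,1)$, $\rho_0>0$, $R>0$, and vectors $v^{-1}\in\E$ and $\mh^0\in(\K^0)\pol$ with $\|\mh^0\|\le R$. For $k=0,1,\dots$:
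\begin{enumerate}
\item Find $x^k$ with $\|\nabla L_k(x^k)\|\le\varepsilon_k$.
\item Set $\mu^k\doteq\rho_k\Pi_{(\K^k)\pol}(g(x^k)+\mh^k/\rho_k)$, and let $\mh^{k+1}$ be the projection of $\mu^k$ onto $B[0,R]$.
\item Set $v^k\doteq(\mh^k-\mu^k)/\rho_k$.
\item Keep $\rho_{k+1}=\rho_k$ if $\|v^k\|\le\sigma\|v^{k-1}\|$. If not, pick $\rho_{k+1}\ge\tau\rho_k$.
\end{enumerate}

A \emph{run} is any sequence of iterates that obeys these steps. As in the analysis of~\cite{FGHM}, nothing is assumed about how $x^k$ is found. Moreau's decomposition and Step 1 give
\begin{equation}\label{eq:basic}
s^k\doteq g(x^k)+v^k\in\K^k,\qquad \mu^k\in N_{\K^k}(s^k),\qquad \|\nabla f(x^k)+Dg(x^k)^*\mu^k\|\le\varepsilon_k .
\end{equation}
Our convergence proofs use Step 4 only through the following dichotomy:
\begin{equation}\label{eq:dich}
\text{either }\rho_k\to\infty,\quad\text{or $\rho_k$ is eventually constant and }v^k\to0 .
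\end{equation}

\begin{lemma}\label{lem:bdd}
Let $x^k\to\xb$ along an infinite set $I\subseteq\N$. If $\{\mu^k\}_{k\in I}$ is bounded, then $\xb$ is a KKT point, and each limit point of $\{\mu^k\}_{k\in I}$ is a Lagrange multiplier. This is always the case when $\{\rho_k\}$ is bounded.
\end{lemma}

\begin{proof}
In both cases of \eqref{eq:dich}, boundedness of the multipliers gives $v^k\to0$ along $I$. Pass to the limit in \eqref{eq:basic} with Lemma~\ref{lem:ex}(4). If $\{\rho_k\}$ is bounded, then so is $\mu^k=\mh^k-\rho_kv^k$.
\end{proof}

A point $\xb\in\Omega$ satisfies \emph{AGP} if there are $z^k\to\xb$ and $\lambda^k\in\K\pol$ with $\nabla f(z^k)+Dg(z^k)^*\lambda^k\to0$ and $\langle\lambda^k,\Pi_\K(g(z^k))\rangle\to0$. Unlike R-AGP, this property does not depend on the approximations. Our first result recovers it.

\begin{theorem}\label{thm:agp}
Let $x^k\to\xb\in\Omega$ along an infinite set $I\subseteq\N$ in a run of Algorithm~1, and put $\delta_k\doteq\ex(\K^k,\K)+\ex(\K,\K^k)$. If $\{\rho_k\delta_k\}_{k\in I}$ is bounded, then $\xb$ satisfies AGP.
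\end{theorem}

\begin{proof}
KKT points satisfy AGP, so by Lemma~\ref{lem:bdd} we may assume $\rho_k\to\infty$. All limits are along $I$. Let $y^k\doteq g(x^k)+\mh^k/\rho_k$, which tends to $g(\xb)$. Then $\|\mu^k\|/\rho_k=\dist(y^k,\K^k)\to0$, and hence $\delta_k\|\mu^k\|\to0$. Since $\langle\mu^k,y^k\rangle=\|\mu^k\|\dist(y^k,\K^k)$, Lemma~\ref{lem:ex}(1,2) gives
\[
\delta_k\|\mu^k\|\|y^k\|\ge\langle\mu^k,\Pi_\K(y^k)\rangle\ge\|\mu^k\|\big(\dist(y^k,\K^k)-\dist(y^k,\K)\big)\ge-\delta_k\|\mu^k\|\|y^k\|.
\]
Also $\|\Pi_\K(y^k)-\Pi_\K(g(x^k))\|\le R/\rho_k$, so $\langle\mu^k,\Pi_\K(g(x^k))\rangle\to0$. By Lemma~\ref{lem:ex}(2), $\lambda^k\doteq\Pi_{\K\pol}(\mu^k)$ satisfies $\|\lambda^k-\mu^k\|\le\delta_k\|\mu^k\|\to0$. Thus the pairs $(x^k,\lambda^k)$ certify AGP.
\end{proof}

\subsection{Global convergence under an error bound}

We now come to the main result.

\begin{theorem}\label{thm:main}
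Let $x^k\to\xb\in\Omega$ along an infinite set $I\subseteq\N$ in a run of Algorithm~1. Let $Dg$ have modulus $\omega$ near $\xb$, let $\{C^k\}$ be a reference sequence at $\xb$, and define
\[
\alpha_k\doteq\ex(\K^k,C^k),\qquad\beta_k\doteq\ex(C^k,\K^k),\qquad e_k\doteq\alpha_k+\rho_k\beta_k^2 .
\]
Suppose that, along $I$,
\begin{equation}\label{eq:coupling}
e_k\to0\qquad\text{and}\qquad\rho_k\,e_k\,\omega(e_k)^2\to0 .
\end{equation}
Then $\xb$ is a KKT point of \eqref{ncp}, and $\|\mu^k\|=O(\sqrt{1+\rho_ke_k})$ along $I$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:bdd} we may assume $\rho_k\to\infty$. We consider large $k\in I$ and mostly omit the index. The constants $\Gamma,F,c_1,c_2,c_3$ below do not depend on $k$.

Let $U$ be a closed ball around $\xb$ on which \eqref{eq:eb} holds and $Dg$ has modulus $\omega$, and let $\|g\|\le\Gamma$ on $U$. Put
\[
\Omega_k\doteq g^{-1}(C^k),\quad a\doteq\|\mu\|,\quad u\doteq Dg(x)^*\mu,\quad t\doteq e+\frac1\rho,\quad M\doteq\sqrt{\rho t}=\sqrt{1+\rho e}.
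\]
By \eqref{eq:basic}, $u\to-\nabla f(\xb)$, so $\|u\|\le F$ for some $F$. Since $t\le2\max\{e,1/\rho\}$, we have $M^2\omega(t)^2\le8\max\{\rho e\,\omega(e)^2,\omega(1/\rho)^2\}$. Therefore
\begin{equation}\label{eq:scales}
M\ge1,\qquad\alpha\le t,\qquad\rho\beta\le M,\qquad t\to0,\qquad M\omega(t)\to0 .
\end{equation}

\emph{Step 1: an inequality on $\Omega_k$.} As $\langle\mu,s\rangle=0$, we have $\langle\mu,g(x)\rangle=-\langle\mu,v\rangle\ge(a^2-Ra)/\rho$. For $z\in\Omega_k\cap U$, Lemma~\ref{lem:ex}(2) gives $\langle\mu,g(z)\rangle\le\Gamma\beta a$. Expanding $g(z)$ around $x$, we obtain
\begin{equation}\label{eq:key}
\langle u,z-x\rangle+\frac{a^2-Ra}{\rho}\le\Gamma\beta a+a\|z-x\|\,\omega(\|z-x\|)\qquad\text{for all }z\in\Omega_k\cap U.
\end{equation}

\emph{Step 2: the multiplier estimate.} Let $d\doteq\dist(x,\Omega_k)$. Since $\dist(g(x),C^k)\to0$, \eqref{eq:eb} gives $d\to0$. So a point $\widetilde z\in\Omega_k$ nearest to $x$ lies in $U$. By \eqref{eq:eb}, Lemma~\ref{lem:ex}(1), and $\dist(g(x),\K^k)\le\|v\|$,
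\begin{equation}\label{eq:d}
d\le\kappa\Big(\frac{a+R}{\rho}+\Gamma\alpha\Big)\le c_1\max\Big\{\frac a\rho,\,t\Big\}
\end{equation}
for some $c_1\ge1$. If the maximum is $a/\rho$, then $\rho d\,\omega(d)\le c_1a\,\omega(d)$. If it is $t$, then $\rho d\,\omega(d)\le c_1^2M^2\omega(t)$. In both cases
\[
\rho d\le c_1(a+M^2),\qquad\rho d\,\omega(d)\le\gamma(a+M),\qquad\text{where }\gamma\doteq c_1\omega(d)+c_1^2M\omega(t)\to0 .
\]
Taking $z=\widetilde z$ in \eqref{eq:key} and multiplying by $\rho$ yields
\[
a^2\le Ra+\Gamma Ma+Fc_1(a+M^2)+\gamma a(a+M).
\]
Since $M\ge1$, it follows that $(1-\gamma)(a/M)^2\le(R+\Gamma+Fc_1+\gamma)(a/M)+Fc_1$. Hence $a\le c_2M$ for some $c_2\ge1$, which is the claimed estimate. With \eqref{eq:scales} and \eqref{eq:d}, it gives
\begin{equation}\label{eq:Ot}
a/\rho\le c_2t,\qquad\beta a\le c_2t,\qquad d\le c_1c_2t .
\end{equation}

\emph{Step 3: bounded multipliers at nearby points.} Set $\ell\doteq(t+M\omega(t))^{-1/3}$. Then $\ell\to\infty$, $\ell t\to0$, and $\ell^2M\omega(t)\to0$. The compact set $S\doteq\Omega_k\cap B[x,\ell t]$ contains $\widetilde z$ and lies in the interior of $U$. By \eqref{eq:key}, \eqref{eq:Ot}, and $\omega(\ell t)\le\ell\omega(t)$,
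\[
\langle u,z-x\rangle\le c_2\big(R+\Gamma+\ell^2M\omega(t)\big)t\le c_3t\qquad\text{for all }z\in S.
\]
Let $z^k$ minimize $\psi(z)\doteq-\langle u,z-x\rangle+\ell^{-1/2}\|z-x\|$ over $S$. We have $\psi(z^k)\le\psi(\widetilde z)\le(F+1)c_1c_2t$. On the other hand, $\psi(z)\ge(\ell^{1/2}-c_3)t$ for every $z\in S$ with $\|z-x\|=\ell t$. Thus $\|z^k-x\|<\ell t$ for large $k$, and $z^k$ is a local minimizer of $\psi$ on $\Omega_k$. Lemma~\ref{lem:mult} provides
\[
\lambda^k\in N_{C^k}(g(z^k)),\qquad\|\lambda^k\|\le\kappa(F+1),\qquad\|Dg(z^k)^*\lambda^k-u\|\le\ell^{-1/2}.
\]
Now $z^k\to\xb$ and $u\to-\nabla f(\xb)$. By Lemma~\ref{lem:ex}(4), any limit point of $\{\lambda^k\}$ is a Lagrange multiplier at $\xb$.
\end{proof}

Under Robinson's condition, Lemma~\ref{lem:rob} allows the choice $C^k=\K^k$. Then $e_k=0$, and we recover the KKT result of~\cite{FGHM} with no restriction on the cones. From now on we take $C^k=\K$, so that $\alpha_k=\ex(\K^k,\K)$ and $\beta_k=\ex(\K,\K^k)$. Outer approximations have $\beta_k=0$ and inner ones have $\alpha_k=0$.

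\begin{corollary}\label{cor:cases}
Let $x^k\to\xb\in\Omega$ along $I$ in a run of Algorithm~1, and let the error bound condition hold at $\xb$. Then $\xb$ is a KKT point in each of the following cases:
\begin{enumerate}
\item $\rho_k(\alpha_k+\beta_k)$ is bounded. In this case $\{\mu^k\}_{k\in I}$ is bounded too.
\item $Dg$ is H\"older continuous near $\xb$ with exponent $\nu\in(0,1]$, and $\rho_k\alpha_k^{1+2\nu}\to0$ and $\rho_k^{1+\nu}\beta_k^{1+2\nu}\to0$.
\item $g$ is affine and $\rho_k\beta_k^2\to0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Recall that $\alpha_k,\beta_k\to0$. In case 1, $e_k\to0$ and $\rho_ke_k$ is bounded, so \eqref{eq:coupling} holds for any modulus. In case 2, take $\omega(t)$ proportional to $t^\nu$. The assumptions say that $\rho_ke_k^{1+2\nu}\to0$, which also forces $e_k\to0$. In case 3, take $\omega=0$.
\end{proof}

One way to meet these requirements is to refine the cone whenever $\rho_k$ grows. If the cones are prescribed, one can postpone the increases of $\rho_k$ instead. This works however slowly the cones converge.

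\begin{corollary}\label{cor:wait}
Let $\bar\delta_k\ge\alpha_k+\beta_k$ be nonincreasing with limit zero, and fix $c>0$. Replace Step 4 by the following rule: set $\rho_{k+1}=\tau\rho_k$ if $\|v^k\|>\sigma\|v^{k-1}\|$ and $\tau\rho_k\bar\delta_{k+1}\le c$, and set $\rho_{k+1}=\rho_k$ otherwise. Then every feasible limit point satisfies AGP. If the error bound condition holds there, it is a KKT point, and the multipliers are bounded along every subsequence converging to it.
\end{corollary}

\begin{proof}
By induction, $\rho_k\bar\delta_k\le\max\{c,\rho_0\bar\delta_0\}$. If $\rho_k$ is eventually constant, then $\tau\rho_k\bar\delta_{k+1}\le c$ for large $k$. Hence $\|v^k\|\le\sigma\|v^{k-1}\|$ for large $k$, and $v^k\to0$. So \eqref{eq:dich} persists, and the proofs of Theorem~\ref{thm:agp} and Corollary~\ref{cor:cases}(1) apply.
\end{proof}

\section{Polyhedral approximation of the copositive cone}\label{sec:cop}

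Let $\Delta_m\doteq\{u\in\R^m_+:\mathbf 1^\top u=1\}$, and let $\COP_m$ be the cone of symmetric $m\times m$ matrices $Y$ with $u^\top Yu\ge0$ on $\Delta_m$. Y{\i}ld{\i}r{\i}m's outer approximations~\cite{Yil} test this inequality on a grid:
\begin{align*}
G^m_r&\doteq\{w\in\Delta_m: qw\in\N^m\text{ for some }q\in\{2,\dots,r+2\}\},\\
\OC^m_r&\doteq\{Y: w^\top Yw\ge0\text{ for all }w\in G^m_r\}.
\end{align*}
The error of grid search on the simplex is $O(r^{-2})$, as shown by de Klerk, Laurent, Sun, and Vera~\cite{dKLSV}. We include a short proof of the uniform version that we need.

\begin{lemma}\label{lem:grid}
We have $\ex(\COP_m,\OC^m_r)=0$ and $\ex(\OC^m_r,\COP_m)\le m^2/(r+2)^2$.
\end{lemma}

\begin{proof}
The first claim is clear. Let $N\doteq r+2$, let $Y\in\OC^m_r$ with $\|Y\|\le1$, and let $u$ minimize $u^\top Yu$ on $\Delta_m$. Round each noninteger coordinate of $Nu$ up or down so that the sum remains $N$, and divide by $N$. This gives $w\in G^m_r$, supported in the support of $u$, with $\|w-u\|^2\le m/N^2$. By optimality, $(Yu)_i$ is constant on the support of $u$, so $(w-u)^\top Yu=0$. Therefore
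\[
0\le w^\top Yw=u^\top Yu+(w-u)^\top Y(w-u)\le u^\top Yu+m/N^2 .
\]
Thus $Y+(m/N^2)\mathbf 1\mathbf 1^\top$ is copositive, and $\|\mathbf 1\mathbf 1^\top\|=m$.
\end{proof}

Combining this lemma with Corollary~\ref{cor:cases} gives the following.

\begin{corollary}\label{cor:cop}
Let $\K=\COP_m\subseteq\K^k\subseteq\OC^m_{r_k}$ with $r_k\to\infty$. Let $\xb$ be a feasible limit point of a run of Algorithm~1 at which the error bound condition holds. Then $\xb$ is a KKT point in each of the following cases:
\begin{enumerate}
\item $\rho_k=O(r_k^2)$, in which case the corresponding multipliers are bounded;
\item $Dg$ is Lipschitz near $\xb$ and $\rho_k=o(r_k^6)$;
\item $g$ is affine.
\end{enumerate}
\end{corollary}

For instance, the rule $r_k\doteq\lceil\rho_k^{1/6}\log(k+2)\rceil$ meets the requirement of item 2, and it involves neither $\kappa$ nor the Lipschitz constant. Since $|G^m_r|\le\binom{r+2+m}{m}$, it uses $O(\rho_k^{m/6}\log^m(k+2))$ linear inequalities for fixed $m$.

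\section{Sharpness Examples}

\subsection{Construction of runs}

A counterexample has to respect the updates of $\mh^k$ and $\rho_k$ in Algorithm~1. The next lemma takes care of both. The cones are chosen during the run, and the resulting sequence can afterwards be regarded as an input.

\begin{lemma}\label{lem:trap}
Suppose that $\xb\in\Omega$ is not a KKT point. For each large $\rho$, let $\K(\rho)$ be a cone, $Q(\rho)\subseteq\R^n$ a compact set, and $p(\rho)\in Q(\rho)$ a point with $g(p(\rho))\in\K(\rho)$. Assume that, as $\rho\to\infty$:
\begin{enumerate}
\item $\ex(\K(\rho),\K)+\ex(\K,\K(\rho))\to0$ and $\max_{x\in Q(\rho)}\|x-\xb\|\to0$;
\item there is $b(\rho)$ with $\rho\,b(\rho)\to\infty$ such that, on the boundary of $Q(\rho)$,
\[
f(x)-f(p(\rho))+\frac\rho4\dist(g(x),\K(\rho))^2\ge b(\rho).
\]
\end{enumerate}
Then, for any $R,\tau,\sigma,\{\varepsilon_k\}$ and all large $\rho_0$, there is a run with $\K^k=\K(\rho_k)$ in which each $x^k$ is a local minimizer of $L_k$, $\rho_k\to\infty$, and $x^k\to\xb$. In particular, $\{\K^k\}$ is a continuous approximation of $\K$.
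\end{lemma}

\begin{proof}
For $\|\mh\|\le R$, let $P(x)\doteq f(x)+\frac\rho2\dist(g(x)+\mh/\rho,\K(\rho))^2$. Then
\[
P(p(\rho))\le f(p(\rho))+\frac{R^2}{2\rho},\qquad P(x)\ge f(x)+\frac\rho4\dist(g(x),\K(\rho))^2-\frac{R^2}{2\rho}.
\]
Once $\rho\,b(\rho)>R^2$, every minimizer of $P$ over $Q(\rho)$ is interior, and so it is an unconstrained local minimizer.

For large $\rho$, the multiplier that Step 2 assigns to such a minimizer has norm at least $R+1$, whatever $\mh$ is. Otherwise there would be bounded multipliers along a sequence $\rho\to\infty$, and the proof of Lemma~\ref{lem:bdd} would make $\xb$ a KKT point. Take $\rho_0$ beyond these thresholds, and let $x^k$ minimize $L_k$ over $Q(\rho_k)$. Then $\|v^k\|\ge1/\rho_k$ for all $k$. By \eqref{eq:dich}, $\rho_k\to\infty$, and hence $x^k\to\xb$.
\end{proof}

\subsection{Problems at the threshold}

We first show that the second condition in \eqref{eq:coupling} is sharp for every nonzero modulus.

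\begin{theorem}\label{thm:sharp}
Let $\omega\ne0$ be a modulus and let $c>0$. There is a problem \eqref{ncp} with $n=2$, polyhedral $\K$, linear $f$, and $Dg$ of modulus $\omega$, in which the origin is feasible, satisfies the error bound condition, and is not a KKT point. This problem has a run with outer polyhedral approximations and a run with inner ones such that, in both, $e_k\to0$,
\[
\rho_k\,e_k\,\omega(e_k)^2\le c\quad\text{for all }k,
\]
each $x^k$ is a local minimizer of $L_k$, and $x^k\to0$.
\end{theorem}

\begin{proof}
We may assume $c\le1$. Let $\theta\doteq2^{-16}c$ and $H(s)\doteq\frac12\int_0^{\max\{s,0\}}\omega$. By monotonicity and concavity of $\omega$,
\[
\tfrac14t\omega(t)\le H(t)\le\tfrac12t\omega(t)\quad\text{and}\quad H(t/4)\ge\tfrac1{64}t\omega(t)\qquad(t>0).
\]
Consider
\[
f(x)\doteq\theta(x_1-2x_2),\qquad g(x)\doteq(x_2,\ H(x_2)-H(x_1),\ 1),\qquad\K\doteq\R_-\times\R_-\times\R_+ .
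\]
By subadditivity, $H'$ has modulus $\omega/2$, so $Dg$ has modulus $\omega$. The feasible set is $\{x_2\le0\}$, and $\dist(x,\Omega)\le\dist(g(x),\K)$ everywhere. The origin is not a KKT point, because $\partial_1g(0)=0$ and $\partial_1f(0)=\theta$.

Define $t=t(\rho)>0$ by $\rho t\omega(t)^2=c$. As $\rho\to\infty$, we have $t\to0$ and $\rho t\to\infty$. Take
\begin{align*}
\text{outer case:}&\quad\K(\rho)\doteq\{y:y_1\le ty_3,\ y_2\le0,\ y_3\ge0\},&&p\doteq(t,t);\\
\text{inner case:}&\quad\K(\rho)\doteq\{y:y_1\le0,\ y_2\le-H(t)y_3,\ y_3\ge0\},&&p\doteq(t,0).
\end{align*}
In both cases $g(p)\in\K(\rho)$. In the outer case, $\beta=0$ and $\alpha\le t$. In the inner case, $\alpha=0$ and $\beta\le H(t)$, so $\rho\beta^2\le ct/4$. Thus $e\le t$ and $\rho e\,\omega(e)^2\le c$.

Let $Q(\rho)$ be the triangle
\[
\{x: x_1\ge0,\ x_2\le p_2+t,\ f(x)\le f(p)+\theta t/2\}.
\]
It contains $p$, it shrinks to the origin, and $f-f(p)\ge-3\theta t$ on it. Write $D(x)\doteq\dist(g(x),\K(\rho))$ and let $\rho$ be large. On the edge $x_2=p_2+t$, the first constraint of $\K(\rho)$ is violated by $t$, so $D\ge t/2$. On the edge $x_1=0$ in the outer case, $x_2\ge t/4$, so $D\ge H(t/4)$. On that edge in the inner case, the second constraint is violated by at least $H(t)$, so $D\ge H(t)/2$. Hence $D\ge t\omega(t)/64$ on these two edges, and there
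\[
f-f(p)+\frac\rho4D^2\ge-3\theta t+2^{-14}ct=\theta t .
\]
On the third edge, $f-f(p)=\theta t/2$. Lemma~\ref{lem:trap} applies with $b(\rho)=\theta t/2$.
\end{proof}

For $\omega(t)=t$, the two runs have $\alpha_k\le(c/\rho_k)^{1/3}$ and $\beta_k\le(c/\rho_k)^{2/3}$, respectively. So neither $o$ in the second row of the table can be replaced by $O$, even with a small constant. The limit satisfies R-AGP by \cite[Theorem 2.5]{FGHM}, yet $f$ decreases linearly along the feasible ray $\{(-s,0):s\ge0\}$.

The same failure occurs with the cones of Section~\ref{sec:cop}, exactly at the threshold of Corollary~\ref{cor:cop}(2).

\begin{theorem}\label{thm:copsharp}
For every $c>0$ there is a problem \eqref{ncp} with $n=3$, $\K=\COP_4$, linear $f$, and quadratic $g$ that has the following property. Some run with $\K^k=\OC^4_{r_k}$ and $r_k=\lceil c\rho_k^{1/6}\rceil\to\infty$ consists of local minimizers of the subproblems and converges to a feasible point that satisfies the error bound condition but is not a KKT point.
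\end{theorem}

\begin{proof}
Let $\theta\doteq2^{-10}(4c)^{-6}$ and $f(x)\doteq-\theta x_1$. Let $g(x)$ be the block diagonal matrix
\[
g(x)\doteq\operatorname{diag}\big(A(x),\ x_2,\ x_2(x_2-x_1)\big),\qquad A(x)\doteq\zeta\zeta^\top-x_2\mathbf 1\mathbf 1^\top,\qquad\zeta\doteq\begin{pmatrix}\frac12-x_3\\[2pt]-\frac12-x_3\end{pmatrix}.
\]
For $u=(s,1-s)$ we have
\begin{equation}\label{eq:form}
u^\top A(x)u=\big(s-\tfrac12-x_3\big)^2-x_2 .
\end{equation}
If $w\in\Delta_4$ and $w^\top Zw\ge0$ for all $Z$ in a cone $C$, then $\|ww^\top\|\le1$ gives
\begin{equation}\label{eq:test}
\dist(Y,C)\ge-w^\top Yw\qquad\text{for every }Y.
\end{equation}
All points with $x_2=0$ are feasible. For $|x_3|\le\frac12$, apply \eqref{eq:test} with $w=(\frac12+x_3,\frac12-x_3,0,0)$ and $w=(0,0,1,0)$. This gives $\dist(g(x),\K)\ge|x_2|\ge\dist(x,\Omega)$, so the error bound condition holds at the origin. The origin is not a KKT point, because $\partial_1g(0)=0$ and $\partial_1f(0)\ne0$.

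Given $\rho$, let $r\doteq\lceil c\rho^{1/6}\rceil$ and $\K(\rho)\doteq\OC^4_r$. Let $q$ be the largest odd integer not exceeding $r+2$, and put
\[
h\doteq\frac1{4q},\qquad t\doteq h^2,\qquad p\doteq(t,t,h),\qquad Q(\rho)\doteq[0,3t]\times[t/2,2t]\times[0,2h].
\]
Consider a fraction $s\ne\frac12$ with denominator $j\le r+2$. It differs from $\frac12$ by at least $1/(2j)$ if $j$ is odd, and by at least $1/j$ if $j$ is even. Both bounds are at least $2h$. Hence $|s-\frac12-h|\ge h$ for every fraction $s$ with denominator at most $r+2$. For $w\in G^4_r$ with $w_1+w_2>0$, the ratio $w_1/(w_1+w_2)$ is such a fraction. By \eqref{eq:form}, it follows that $g(p)=\operatorname{diag}(A(p),t,0)\in\K(\rho)$.

The grid $G^4_r$ contains $(\frac12,\frac12,0,0)$ and $(0,0,0,1)$. Since $q$ is odd, it also contains $(\frac12+2h,\frac12-2h,0,0)$. By \eqref{eq:form} and \eqref{eq:test},
\[
D(x)\doteq\dist(g(x),\K(\rho))\ge\max\big\{x_2-x_3^2,\ x_2-(2h-x_3)^2,\ x_2(x_1-x_2)\big\}.
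\]
Let $x$ lie on the boundary of $Q(\rho)$. If $x_1\le3t/4$, then $f(x)-f(p)\ge\theta t/4$. If $x_1>3t/4$, one of the following holds:
\begin{itemize}
\item $x_3\in\{0,2h\}$, and $D(x)\ge t/2$;
\item $x_2=2t$, and $D(x)\ge2t-h^2=t$;
\item $x_2=t/2$, and $D(x)\ge t^2/8$;
\item $x_1=3t$, and $D(x)\ge t^2/2$.
\end{itemize}
In all four cases $D(x)\ge t^2/8$. Since $\rho t^3\to(4c)^{-6}=2^{10}\theta$, for large $\rho$ we get
\[
f(x)-f(p)+\frac\rho4D(x)^2\ge t\big(2^{-8}\rho t^3-2\theta\big)\ge\theta t .
\]
In view of Lemma~\ref{lem:grid}, Lemma~\ref{lem:trap} applies with $b(\rho)=\theta t/4$.
\end{proof}

\subsection{Growth of the multipliers}

The estimate $O(\sqrt{1+\rho_ke_k})$ is attained on a linear program. In particular, bounded multipliers cannot be guaranteed at any accuracy coarser than that of Corollary~\ref{cor:cases}(1).

\begin{proposition}\label{prop:growth}
Let $n=1$, $f(x)=-x$, $g(x)=(x,0,1)$, and $\K=\R_-\times\R_-\times\R_+$. Let $t(\rho)>0$ satisfy $t(\rho)\to0$ and $\rho\,t(\rho)\to\infty$ as $\rho\to\infty$. There is a run with outer approximations and a run with inner ones such that, in both, $x^k$ minimizes $L_k$ globally, $x^k\to0$, $\rho_k\to\infty$, and
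\[
e_k\le t(\rho_k),\qquad\|\mu^k\|\ge\tfrac12\sqrt{\rho_k\,t(\rho_k)}-R .
\]
\end{proposition}

\begin{proof}
Write $t=t(\rho)$ and $\eta\doteq(\rho t)^{-1/2}$, and take
\begin{align*}
\text{outer case:}&\quad\K(\rho)\doteq\{y:y_1\le ty_3,\ \eta y_1+y_2\le0,\ y_2\le0,\ y_3\ge0\};\\
\text{inner case:}&\quad\K(\rho)\doteq\{y\in\K:y_2\le-\eta ty_3\}.
\end{align*}
Then $e=\alpha\le t$ in the outer case, and $e=\rho\beta^2\le\rho\eta^2t^2=t$ in the inner one. For $\|\mh\|\le R$ the subproblem is convex and coercive. Let $x$ be a minimizer, let $\mu$, $v$, and $s$ be as in \eqref{eq:basic}, and let $\rho$ be large.

In the inner case, $\|\mu\|+R\ge\rho\|v\|\ge\rho\dist(g(x),\K(\rho))\ge\rho\eta t/2=\sqrt{\rho t}/2$.

In the outer case, stationarity gives $\mu_1=1$, and
\[
\mu=\lambda_1(1,0,-t)+\lambda_2(\eta,1,0)+\lambda_3(0,1,0)+\lambda_4(0,0,-1)
\]
with $\lambda_i\ge0$, where $\lambda_i=0$ if the $i$-th constraint is inactive at $s$. If $\lambda_1=0$, then $\mu_2\ge\lambda_2=1/\eta=\sqrt{\rho t}$. If $\lambda_1>0$, then $s_1=ts_3$, so $s_2\le-\eta ts_3$. Here $s_3=1+(\mh_3-\mu_3)/\rho\ge1-R/\rho\ge\frac12$. Thus $\mu_2=\mh_2-\rho s_2\ge\sqrt{\rho t}/2-R$.

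For large $\rho_0$ and $\K^k=\K(\rho_k)$, we therefore have $\|\mu^k\|\ge R+1$ for all $k$, and \eqref{eq:dich} gives $\rho_k\to\infty$. Finally, $\dist(g(0),\K(\rho))\le\eta t$ gives $L_k(0)\to0$. For each fixed $\delta>0$ we have $L_k(-\delta)\ge\delta$ and $L_k(\delta)\to\infty$. By convexity, $x^k\to0$.
\end{proof}

Lastly, the error bound condition is necessary for the multiplier estimate, even with exact cones. For nonlinear programming with locally Lipschitz derivatives, this converse is due to~\cite{AHPS}. We prove it for Algorithm~1 with any cone and any $C^1$ map.

\begin{proposition}\label{prop:necessary}
Suppose that the error bound condition fails at $\xb\in\Omega$. For $f=0$, $\K^k=\K$, and any $R,\tau,\sigma$, there are $\rho_0$, $\{\varepsilon_k\}$, and a run of Algorithm~1 with $x^k\to\xb$ and $\|\mu^k\|\to\infty$.
\end{proposition}

\begin{proof}
Let $\varphi\doteq\dist(g(\cdot),\K)$. For each integer $j\ge4R+1$, choose $y\in B[\xb,1/j]$ with $j^2\varphi(y)<\dist(y,\Omega)$, and let $w$ minimize $\varphi+j^{-2}\|\cdot-y\|$. Then $\|w-y\|<\dist(y,\Omega)\le1/j$ and $0<\varphi(w)\le\varphi(y)<j^{-3}$. By the triangle inequality,
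\begin{equation}\label{eq:ek}
\varphi(z)+j^{-2}\|z-w\|\ge\varphi(w)\qquad\text{for all }z.
\end{equation}
Put $\rho=\rho^{(j)}\doteq j/\varphi(w)\ge j^4$. For $\|\mh\|\le R$, the function $\widetilde\varphi\doteq\dist(g(\cdot)+\mh/\rho,\K)$ differs from $\varphi$ by at most $R/\rho$. Let $z$ minimize $\widetilde\varphi+2j^{-2}\|\cdot-w\|$. Comparing $z$ with $w$ and using \eqref{eq:ek}, we get $j^{-2}\|z-w\|\le2R/\rho$. Consequently
\[
\|z-\xb\|\le\frac2j+\frac{2R}{j^2},\qquad j-3R\le\rho\,\widetilde\varphi(z)\le j+R,\qquad\|\nabla\widetilde\varphi(z)\|\le\frac2{j^2}.
\]
So the multiplier at $z$ has norm $\rho\,\widetilde\varphi(z)\ge j-3R\ge R+1$. The gradient $\rho\,\widetilde\varphi(z)\nabla\widetilde\varphi(z)$ of the subproblem has norm at most $2(j+R)/j^2$.

Choose $j_0<j_1<\cdots$ with $\rho^{(j_{i+1})}\ge\tau\rho^{(j_i)}$, and use these penalty values in turn whenever Step 4 calls for an increase. While $\rho_k=\rho^{(j)}$, let $x^k$ be the point $z$ for $\mh=\mh^k$, and let $\varepsilon_k=2(j+R)/j^2$. As $\|v^k\|\ge1/\rho_k$, \eqref{eq:dich} forces infinitely many increases. Hence $\varepsilon_k\to0$, $x^k\to\xb$, and $\|\mu^k\|\to\infty$.
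\end{proof}

\section{Concluding Remarks}

Under Robinson's condition, the cones in an augmented Lagrangian method may converge at any speed. Under the error bound condition the speed matters, and \eqref{eq:coupling} is the threshold. For constraints with a Lipschitz derivative, convergence to KKT points tolerates much coarser cones than boundedness of the multipliers does, and outer approximations may be much coarser than inner ones.

Some limitations remain. As in~\cite{FGHM}, feasibility of the limit point is assumed. The sharpness results are worst-case statements about admissible runs, and a particular inner solver may avoid the local minimizers that we use. We have shown the error bound condition to be necessary for the multiplier estimate, but not for the KKT conclusion alone, and we do not claim that the rate in Theorem~\ref{thm:agp} is optimal. The update rules of Corollary~\ref{cor:wait} and Section~\ref{sec:cop} have not been tested numerically.

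\end{document}
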